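# The Mallows Kernel among Edit Kernels for Permutations

Claude

*Autonomous unpublished manuscript*

## Overview

Jiao and Vert [8] obtain a positive definite kernel on rankings by exponentiating the Kendall distance $n_d$, the least number of adjacent swaps that turns one ranking into another. The same recipe can be tried with any set of edit moves. We ask when it gives a positive definite kernel at every bandwidth, and prove two converses of their theorem.

- Suppose that $n\ge10$ and the moves include the adjacent swaps. Then the only admissible distances of diameter greater than two are $n_d$ and $\lceil n_d/2\rceil$. We also list those of smaller diameter.
- Suppose that $n\ge65$ and the moves are arbitrary odd permutations. Then the graph of moves must be isomorphic to the graph of adjacent swaps. Up to renumbering the ranks, at most two move sets achieve this.

Every other move set in these two classes gives an indefinite kernel on an explicit interval of bandwidths. Move sets that contain an even permutation and lack some adjacent swap are not classified here.

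## Edit Kernels for Total Rankings

A ranking $\sigma\in\mathbb S_n$ gives rank $\sigma(a)$ to item $a$. Write $s_i=(i\ \,i{+}1)$, let $\operatorname{inv}$ count inversions, let $w_0$ be the reversal $i\mapsto n+1-i$, and put $N=\binom n2$.

- A *move set* is a generating set $S=S^{-1}$ of $\mathbb S_n$ that omits the identity. Its word length is denoted by $\ell$.
- Its *edit distance* is $d_S(\sigma,\sigma')=\ell(\sigma'\sigma^{-1})$, with maximum value $\operatorname{diam}(S)$.
- Its *edit kernel* is
$$K_S^\lambda(\sigma,\sigma')=e^{-\lambda d_S(\sigma,\sigma')},\qquad\lambda\ge0 .$$

A kernel is *positive definite* if its Gram matrices are positive semidefinite. For $S=\{s_1,\dots,s_{n-1}\}$ we have $\ell=\operatorname{inv}$ and $d_S=n_d$, and $K_S^\lambda$ is the Mallows kernel. Its positivity is also a case of a theorem on Coxeter groups [1].

In the proofs we replace rankings by their inverses and work with the left-invariant distance $d(g,h)=\ell(g^{-1}h)$. The first lemma combines Schoenberg's embedding [15] with a theorem of Vijayakumar [17]: *a signed graph with least adjacency eigenvalue below $-2$ has an induced subgraph on at most ten vertices with the same property.*

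**Lemma 1.** *For any move set, the following are equivalent.*

1. *$K_S^\lambda$ is positive definite for every $\lambda\ge0$.*
2. *$K_S^\lambda$ is positive definite for some $\lambda$ with $0<\lambda\le10^{-5}/\operatorname{diam}(S)$.*
3. *There are an orthogonal representation $V$ of $\mathbb S_n$ and $x\in V$ such that $\|gx-hx\|^2=2d(g,h)$ for all $g,h$, and the differences $gx-hx$ span $V$.*

*Proof.* Condition 3 makes $K_S^\lambda$ a Gaussian kernel, so it implies 1, which implies 2.

Assume 2. On functions $c:\mathbb S_n\to\mathbb R$ with sum zero, consider the invariant form $-\sum_{g,h}c_gc'_h\,d(g,h)$. Orient each edge $\{g,g'\}$ of the Cayley graph, and let $M$ be the Gram matrix of the functions $\mathbb 1_g-\mathbb 1_{g'}$, which span this space. Its entries
$$d(g,h')+d(g',h)-d(g,h)-d(g',h')$$
are integers in $[-2,2]$, and its diagonal entries are $2$. Replacing $d$ by $(1-e^{-\lambda d})/\lambda$ gives a positive semidefinite matrix and changes each entry by at most $2\lambda\operatorname{diam}(S)$. So principal submatrices of $M$ of order at most ten have no eigenvalue below $-1/5000$.

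Suppose one of them is indefinite, and take a minimal one. By interlacing it has exactly one negative eigenvalue $-\mu$. Its positive eigenvalues sum to less than $21$, so their product is less than $e^{21/e}<2300$. The product of its nonzero eigenvalues is a nonzero integer. Hence $\mu>1/2300$, a contradiction.

All these submatrices are therefore positive semidefinite. Those of order three show that an off-diagonal entry $\pm2$ forces the two rows to agree up to sign. After deleting such duplicates, $M-2I$ is the adjacency matrix of a signed graph. By [17], $M$ is positive semidefinite. Let $V$ be the quotient by the null space of the form, and let $x$ be the class of $\mathbb 1_{\mathrm{id}}-1/n!$. □

Call $S$ *admissible* when these conditions hold. We then identify the vertices of the Cayley graph with $X=\mathbb S_nx$. The action on $X$ is **free**, meaning that no permutation other than the identity fixes a vertex. All vertices have the same norm, so
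$$\langle y,z'-z\rangle=d(y,z)-d(y,z')\qquad(y,z,z'\in X).\tag{1}$$

A *root* is a difference of adjacent vertices. Roots have squared norm $2$ and, by (1), integer inner products. Thus they generate a root lattice $L$, as in [10, 16]. We use the following standard facts [3, Ch. 4].

- $L$ is an orthogonal sum of irreducible *components* of types $A_m,D_m,E_6,E_7,E_8$. Every root lies in one component, and automorphisms permute the components.
- In the usual coordinates, the automorphisms of $A_m$ for $m\ge2$ are the permutation matrices and their negatives. Those of $D_m$ for $m\ge5$ are the signed permutation matrices.

## Edit Kernels with Adjacent Swaps

**Theorem 1** (Main Theorem)**.** *Let $n\ge10$, and let $S$ be any move set containing $s_1,\dots,s_{n-1}$. Then $S$ is admissible if and only if one of the following holds.*

1. *$S=\{s_1,\dots,s_{n-1}\}$, so that $d_S=n_d$.*
2. *$S$ consists of all permutations with one or two inversions, so that $d_S=\lceil n_d/2\rceil$.*
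3. *$S=\mathbb S_n\setminus\{\mathrm{id}\}$, or $S=\mathbb S_n\setminus\{\mathrm{id},\theta\}$ for an involution $\theta$.*

*Proof.* Case 1 is admissible by [8]. In case 2,
$$2d_S(\sigma,\sigma')=n_d(\sigma,\sigma')+\tfrac14(\operatorname{sgn}\sigma-\operatorname{sgn}\sigma')^2,$$
so the edit kernel is a Mallows kernel times a Gaussian kernel. This is an instance of the classical half-cube embeddings [5]. In case 3, $2d_S$ is the squared distance between the vertices of a regular simplex or of a cross-polytope.

Conversely, let $S$ be admissible. For $s=s_i$ put $\alpha_s=\alpha_i=sx-x$. Then $s_i\alpha_i=-\alpha_i$, and
$$\langle\alpha_i,\alpha_j\rangle=2-\ell(s_is_j)\in\{0,1\}\qquad(i\ne j).$$
If $g=s_{i_1}\cdots s_{i_k}$ with $k=\operatorname{inv}(g)$, and $g_j=s_{i_1}\cdots s_{i_{j-1}}$, then
$$gx-x=\sum_{j=1}^k g_j\alpha_{i_j}.\tag{2}$$
The $k$ transpositions $g_js_{i_j}g_j^{-1}$ are distinct.

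**Step 1: two orthogonal roots.** Let $s,t$ be adjacent swaps with $\alpha_s\perp\alpha_t$, that is, $\ell(st)=2$. By (1),
$$\langle\alpha_s,t\alpha_s\rangle=3-\ell(sts).$$
This gives:

**(a)** If $s$ and $t$ commute, then $t\alpha_s=\alpha_s$.

Now let $s,t$ be consecutive, and put $\tau=sts=tst$. If $\ell(\tau)=1$, then $s$ negates $\alpha_s$ and $t$ fixes it, contradicting $sts=tst$. If $\ell(\tau)=3$, then (1) gives $\langle st\alpha_s,\alpha_t\rangle=3+3-2-2=2$. Therefore:

**(b)** If $\ell(\tau)=3$, then $\alpha_t=st\alpha_s$. We call such a pair *hexagonal*.

If $\ell(\tau)=2$, the six points $\langle s,t\rangle x$ have the same distances as the orbit of $(e_1,e_3)\in\mathbb R^3\oplus\mathbb R^3$, with $s=(1\,2)$ and $t=(2\,3)$. Their affine hulls are thus equivariantly isometric. In this model,
$$\beta_1=t\alpha_s=(e_3-e_1,0),\qquad \beta_2=s\alpha_t=(0,e_1-e_3).$$
The point $x+\beta_1=(e_3,e_3)$ is fixed by $s$, and $x+\beta_2=(e_1,e_1)$ is fixed by $t$. Freeness gives:

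**(c)** If $\ell(\tau)=2$, then $\tau x-x=\beta_1+\beta_2$, where $\beta_1\perp\beta_2$ are roots in the components of $\alpha_s$ and $\alpha_t$ respectively. Neither $x+\beta_1$ nor $x+\beta_2$ is a vertex.

We will recognize the Kendall distance as follows.

**(d)** If the $\alpha_i$ are pairwise orthogonal and all consecutive pairs are hexagonal, then $\ell=\operatorname{inv}$.

Indeed, by (a), every permutation fixing $1$ and $2$ fixes $\alpha_1$. So $\alpha_{g(1),g(2)}:=g\alpha_1$ is well defined, and $\alpha_{b,a}=-\alpha_{a,b}$. By (b), $\alpha_i=\alpha_{i,i+1}$. Vectors $\alpha_{a,b}$ belonging to different unordered pairs are orthogonal, since up to signs they are an image of $(\alpha_1,\alpha_2)$ or of $(\alpha_1,\alpha_3)$. Hence the terms of (2) are orthogonal.

**Step 2: several components.** Suppose that $\alpha_i$ and $\alpha_{i+1}$ lie in different components $C$ and $C'$. In case (c), a vertex $x+\gamma$ halfway between $x$ and $\tau x$ would satisfy $\langle\gamma,\beta_1+\beta_2\rangle=2$. The root $\gamma$ is orthogonal to one of $\beta_1,\beta_2$, so it would equal the other, which (c) forbids. The pair is therefore hexagonal.

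The swap $s_i$ stabilizes $C$, so by (b) $s_{i+1}$ does not. By (a), $C$ then contains no $\alpha_j$ with $j\notin\{i,i+2\}$. Symmetrically, $C'$ contains no $\alpha_j$ with $j\notin\{i-1,i+1\}$. In particular the neighbouring consecutive pairs also lie in different components, and by induction all consecutive pairs do.

Apply the same conclusion to $(i-1,i)$ or to $(i+2,i+3)$, at least one of which exists. It shows that $\alpha_i$ and $\alpha_{i+2}$ lie in different components too. Now (d) gives case 1.

**Step 3: coordinates.** We may assume that all the $\alpha_i$ lie in one component. Every $s_i$ stabilizes it, so by (2) it is all of $L$. Since $V$ is faithful, $\dim V\ge n-1\ge9$, and $L$ has type $A$ or $D$.

We therefore regard $V$ as a subspace of a coordinate space on which $\mathbb S_n$ acts by signed permutation matrices. Call the vectors $\pm e_p$ *units*. Every root is a sum of two orthogonal units. Write
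$$\alpha_i=-u-v,\qquad U_i=U_{s_i}=\{u,v\},$$
and call $u,v$ the *ends* of $s_i$. Since $s_i\alpha_i=-\alpha_i$, either $s_i$ negates both ends, or $s_iu=-v$.

**Step 4: some $s_i$ negates its ends.** Then $\langle x,u\rangle=1/2$ for each of its ends. By (1), $x$ has integer inner product with every vector of $L$, including every $e_p-e_q$. So all coordinates of $x$ lie in $\frac12+\mathbb Z$ and are nonzero.

Consequently any coordinate negated by a swap $s_j$ lies in the support of $\alpha_j$. Thus $s_i$ negates exactly two coordinates, and by conjugacy so does every transposition. It follows that $g\alpha_j$ is supported on the two coordinates negated by $gs_jg^{-1}$.

Call a coordinate *shared* if two different transpositions $(a\,b)$ and $(a'\,b')$ negate it. The group $\operatorname{Alt}([n]\setminus\{a,b\})$ permutes the two axes negated by $(a\,b)$. Being perfect, it fixes them pointwise. The same holds for $\{a',b'\}$. These two groups and the two transpositions generate $\mathbb S_n$. So $\mathbb S_n$ acts on a shared coordinate by the sign character.

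There is at most one shared coordinate, since otherwise all $g\alpha_j$ would lie in a plane. If there is none, the terms of (2) are orthogonal and $\ell=\operatorname{inv}$. If there is one, (2) has exactly $\operatorname{inv}(g)$ nonzero entries in the other coordinates, all equal to $\pm1$. Its shared entry is $0$ for even $g$ and $\pm1$ for odd $g$. Hence $\ell=\lceil\operatorname{inv}/2\rceil$, which is case 2.

**Step 5: no $s_i$ negates its ends.** Now $\alpha_i=s_iu-u$ for each $u\in U_i$, so $s_i$ fixes $x-u$. We need three observations.

**(e)** Let $\tau$ be an involution with $\tau x-x=(\tau u-u)+(\tau v-v)$, where $u,\tau u,v,\tau v$ are orthogonal units. Then $x-u+\tau u$ is a vertex.

Here $d(x,\tau x)=2$. A vertex halfway between is obtained by adding to $x$ two of $-u,\tau u,-v,\tau v$. Since $\tau$ fixes $x-u-v$, four of the six choices are fixed by $\tau$ and are not vertices. The remaining two, $x-u+\tau u$ and $x-v+\tau v$, are exchanged by $\tau$. This proves (e).

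**(f)** If $|i-j|\ge2$ and $U_i\cap U_j=\varnothing$, then $s_iU_j=U_j$.

Indeed $\langle\alpha_i,\alpha_j\rangle\le0$, so the roots are orthogonal and (a) applies.

**(g)** Let $s,t$ be consecutive and $u\in U_s$. Then $H=\langle s,t\rangle$ acts freely on the orbit of $u$. If $U_s\cap U_t=\varnothing$, the pair is hexagonal and the six units $hu$, $h\in H$, are orthogonal.

If $s,t$ have a common end $v$, then $H$ fixes $x-v$. So $v$ has trivial stabilizer in $H$, and so does the other end $-sv$ of $s$.

Otherwise $\alpha_s\perp\alpha_t$. Suppose (c) holds. Each of $\beta_1,\beta_2$ has the form $\tau v-v$ with $v\perp\tau v$. Orthogonal roots have equal or disjoint supports, and equal supports would force $\tau v=-v$. So (e) makes $x+\beta_1$ a vertex, a contradiction. The pair is thus hexagonal. The three orthogonal roots $\alpha_s,st\alpha_s,(st)^2\alpha_s$ cannot lie in one plane, so by cyclic symmetry their supports are disjoint. This proves (g).

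**Step 6: common ends propagate.** We prove the following claim.

*Let $r,s,t$ be distinct adjacent swaps, with $s,t$ consecutive and $r$ commuting with both. If $u\in U_r\cap U_s$, then $u\in U_t$.*

We have $U_r=\{u,-ru\}$ and $U_s=\{u,-su\}$. Suppose that $u\notin U_t$. By (g) and (b),
$$U_t=\{-su,\ tsu\}\qquad\text{or}\qquad U_t=\{stu,\ -stsu\},$$
the second being the hexagonal case.

If $U_r\cap U_t=\varnothing$, then (f) gives $tU_r=U_r$ and $rU_t=U_t$. As $tu\ne u$, we get $tu=-ru$. So $r$ exchanges $-su$ and $stu$, which are distinct because $ru\neq u$. Hence $U_t=\{-su,stu\}$. In both cases this contradicts the freeness in (g).

Therefore $-ru\in U_t$. The option $ru=su$ gives $rx=sx$. The options $ru=-hu$ with $h\in\{st,ts\}$ give $u=r^2u=h^2u$, contradicting (g). This leaves the hexagonal case with $ru=\tau u$, where $\tau=sts$.

Put $u_h=hu$ for $h\in H$, so that $ru_h=u_{h\tau}$. The three roots are
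$$\alpha_s=u_s-u,\qquad\alpha_t=u_\tau-u_{st},\qquad\alpha_r=u_\tau-u.$$
It follows that $x_0=x-u-u_{st}-u_t$ is fixed by $r$, $s$ and $t$. The involution $\tau r$ fixes $u$, exchanges $u_t$ with $u_s$, and exchanges $u_{st}$ with $u_{ts}$. By (e),
$$x_0+u+u_{st}+u_s$$
is a vertex. But $tr$ fixes $u_s$ and exchanges $u$ with $u_{st}$, so it fixes this vertex. This contradiction proves the claim.

**Step 7: the remaining cases.** Suppose that $s_i$ and $s_j$ have a common end $u$, with $j\ge i+2$. Use the claim to move $i$ down to $1$ and $j$ up to $n-1$. Then move each index inwards while holding the other at its extreme value. This shows that $u$ is an end of every adjacent swap.

Thus $\mathbb S_n$ fixes $x-u$, and $2\ell(g)=\|gu-u\|^2$. So $\ell(g)\le1$ unless $gu=-u$. By freeness there is at most one such $g$, and it is an involution. This is case 3.

Suppose finally that no two commuting adjacent swaps have a common end. Assume that $s_j$ and $s_{j+1}$ have a common end $u$. Reflecting the indices if necessary, we may take $j+3\le n-1$. By (f) and (g), $s_{j+2}$ preserves $U_j$ and moves $u$. By (f), $s_{j+3}$ preserves both $U_j$ and $U_{j+1}$, so it fixes $U_j$ pointwise. This contradicts the braid relation between $s_{j+2}$ and $s_{j+3}$. All the sets $U_i$ are therefore disjoint, and (g) and (d) give case 1. □

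## Edit Kernels with Odd Moves

We now drop the adjacent swaps. There is no restriction on the number of moves or on how many items a move displaces. Define the *twisted Kendall distance* by
$$\tilde n_d(\sigma,\sigma')=\begin{cases}n_d(\sigma,\sigma')&\text{if }\operatorname{sgn}\sigma=\operatorname{sgn}\sigma',\\ N-n_d(\sigma,\sigma')&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Let $n\ge65$, and let $S$ be any move set consisting of odd permutations. Then $S$ is admissible if and only if, up to conjugation in $\mathbb S_n$, one of the following holds.*

1. *$S=\{s_1,\dots,s_{n-1}\}$ and $d_S=n_d$.*
2. *$n\equiv0$ or $1\pmod4$, $S=\{w_0s_1,\dots,w_0s_{n-1}\}$ and $d_S=\tilde n_d$.*

*In both cases the Cayley graph is isomorphic to the graph of adjacent swaps.*

The proof needs two lemmas. A set $X\subseteq\{\pm1\}^m$ is *isometric* if any two members that differ in $k$ coordinates are joined inside $X$ by $k$ single-coordinate changes. We call the coordinates *walls*. A signed permutation either *fixes* a wall, *reverses* it, or *moves* it to another wall.

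**Lemma 2** (Descent)**.** *Let $\tau$ be a signed permutation of order two preserving an isometric set $X$, and let $y\in X$. There is a path in $X$ from $y$ to a point $z$ such that $z$ and $\tau z$ differ only on walls reversed by $\tau$. The path changes only walls on which $y$ and $\tau y$ differ.*

*Proof.* The points $y$ and $\tau y$ agree on fixed walls and differ on reversed walls. If they also differ on a moved wall, follow a shortest path from $y$ to $\tau y$ until a moved wall $w$ has been changed. This removes $w$ and $\tau w$ from the set of disagreements and leaves the rest of that set unchanged. Repeat. □

A tournament on $n$ items is a point of $\{\pm1\}^N$, with one wall for each pair of items.

**Lemma 3.** *If $n\ge22$ and the set $X$ of all relabellings of a tournament is isometric, then the tournament is transitive.*

*Proof.* A *module* is a set of items such that each outside item beats all of them or none. Two items forming a module are *twins*. If $a$ beat two of its twins $b,c$, then both $b\to c$ and $c\to b$. So each item beats at most one of its twins, and likewise loses to at most one. Along a directed path of twins, each item beats all later ones.

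The components of the twin graph are therefore directed paths. We call them *runs*. They are exactly the maximal transitive modules. Let $\kappa(y)$ be the number of runs of $y$.

Doubling an item of a transitive module gives a transitive module. Hence deleting an item from a run of size at least two shortens that run and preserves all other runs. Deleting a singleton run lowers $\kappa$.

*Effect of one step.* Let $y,y'\in X$ differ on the arc between $a$ and $z$, and suppose that their partitions into runs differ. We claim that, after possibly exchanging the names $a$ and $z$, the step is a *transfer*:

- $\{z\}$ is a run before and after the step;
- $a$ leaves a run $B$ and joins a nonempty run $C$, where $|B|=|C|+1$;
- all other runs are unchanged.

The sum of squared out-degrees is the same in $y$ and $y'$, so the out-degrees of $a$ and $z$ differ by one in each. If they shared a run in either tournament, they would be twins and the partition would not change. So they do not. The twin pairs meeting $\{a,z\}$ in $y$ are all *broken* by the step, those in $y'$ are all *created* by it, and other twin pairs are unaffected. Since $y\cong y'$, equally many are broken and created.

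Suppose $\{a,b\}$ is broken and $\{z,c\}$ is created. If $b\ne c$, the orientations satisfy
$$y(a,z)=y(b,z)=y'(b,c)=y(a,c)=y'(a,z),$$
which is false. If $b=c$, say $a\to z$ in $y$. Then $b\to z$ and $b\to a$, which makes $a,z$ twins, again false. So all broken and created pairs contain the same endpoint, say $a$, and $\{z\}$ is a run in both tournaments.

If $\{a,b\}$ is broken and $\{a,c\}$ is created, then $b$ and $c$ cannot both beat $a$, as this gives $b\to c$ and $c\to b$. Nor can both lose to $a$. Hence exactly one pair is broken and one is created. So $a$ leaves the end of one run for the end of another, and $y\cong y'$ forces $|B|=|C|+1$. This proves the claim.

*Deleting two items.* Assume for a contradiction that $y\in X$ has at least two runs. Take $p,q$ in different runs and apply Lemma 2 to $(p\,q)$. The path changes only arcs meeting $\{p,q\}$ and ends with $p,q$ twins. They first share a run after a transfer. If $y_1$ is the tournament just before it, then
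$$y\setminus\{p,q\}=y_1\setminus\{b,c\},\qquad b\in B,\quad c\in C,\quad |B|=|C|+1,\tag{3}$$
where $\{b,c\}=\{p,q\}$ and $B,C$ are runs of $y_1$.

In particular transfers occur, so there is a singleton run. By descent it eventually acquires a twin. That transfer has $|C|=1$, so there is also a run of size two.

Choose $p,q$ in different runs of sizes $k,k'\ge2$, if such runs exist. The left side of (3) has $\kappa(y)$ runs, so $|C|\ge2$. Counting the runs of size at least $j$ on both sides, for every $j$, gives $\{k,k'\}=\{|B|,|C|\}$. Thus any two non-singleton runs differ in size by exactly one. One of them has size two, so at most five items lie in non-singleton runs.

Now choose $p$ to minimize $\kappa(y\setminus p)$. Then $\{p\}$ is a run. For every $q\ne p$, (3) gives
$$\kappa(y\setminus\{p,q\})=\kappa(y_1\setminus c)\ge\kappa(y\setminus p),$$
because $b$ still has a twin in $y_1\setminus c$. So $y\setminus p$ has no singleton run, and it has at least $(n-1)/2>10$ twin pairs.

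At most ten of these pairs meet a non-singleton run of $y$. Hence there are singleton runs $\{a\},\{a'\}$ of $y$ that only $p$ distinguishes. Descent for $(a\,a')$ makes them twins while changing only arcs within $\{a,a',p\}$. At the first transfer all three items are still singletons. This is impossible, since the moving item must come from a run of size at least two. □

*Proof of Theorem 2.* Case 1 is admissible by [8]. In case 2, $w_0$ is even. The map that keeps even rankings and replaces each odd $\sigma$ by $w_0\sigma$ is then a bijection carrying $\tilde n_d$ to $n_d$. So $\tilde n_d$ is a right-invariant graph distance with positive definite kernel. Its moves are the permutations with $N-1$ inversions, namely the $w_0s_i$.

Conversely, let $S$ be admissible and consist of odd permutations.

**Step 1: walls.** The Cayley graph is bipartite. By (1), $y(\alpha):=\langle y,\alpha\rangle=\pm1$ for every vertex $y$ and root $\alpha$, so any two roots are parallel or orthogonal. Thus $X$ is an isometric subset of $\{\pm1\}^m$, with one wall $\{\pm\alpha\}$ for each pair of opposite roots, and $d$ is the Hamming distance. This is the theorem of Roth and Winkler [14].

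For an orbit of walls, the parity of the number of its walls on which $x$ and $gx$ differ is a homomorphism in $g$. It is nontrivial on some move, so it is the parity of $g$. Every move therefore changes a wall in this orbit, and **all walls form one orbit**. By Lemma 2 and freeness, **every involution reverses a wall**.

**Step 2: there are few walls.** For a transposition $\tau$, let $2\delta(\tau,y)$ be the number of moved walls on which $y$ and $\tau y$ differ. Put $\delta(\tau)=\delta(\tau,x)$, so that $\delta(\tau,gx)=\delta(g^{-1}\tau g)$.

The integer $\delta(\tau,y)$ changes by at most one along an edge, and vanishes somewhere by Lemma 2. Hence the values of $\delta$ on the $N$ transpositions form an interval of integers starting at zero. In particular,
$$\Sigma:=\sum_\tau\delta(\tau)<N^2/2.$$

Fix a wall $w=\{\pm\alpha\}$ with stabilizer $P$. The transpositions in $P$ form disjoint complete graphs on $[n]$, and those in one complete graph act on $\alpha$ by the same sign. Choose one whose transpositions reverse $w$, and call its vertex set $B$. Put $k=|B|$. Since $m>1$, we have $2\le k\le n-1$.

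Let $a\in B$ and $c\notin B$, so that $(a\,c)$ moves $w$. Choose $b\in B\setminus\{a\}$ and put $\rho=(a\,c)(a\,b)$, which has order three. Two of $y(\alpha),y(\rho\alpha),y(\rho^2\alpha)$ are always equal. So a uniformly random vertex $y$ satisfies $y(\alpha)=y(\rho\alpha)$ with probability at least $1/3$. Since $\rho\alpha=-(a\,c)\alpha$, this event says that $y$ and $(a\,c)y$ differ on $w$. Summing over $a$, $c$ and all walls gives
$$\tfrac13\,m\,k(n-k)\le2\Sigma<N^2.\tag{4}$$

Thus $[\mathbb S_n:P]=m<\frac34n^2(n-1)<\binom n4$. For $n\ge65$, the classification of subgroups of index below $\binom n4$ [6, Theorem 5.2B] gives a set $T$ with $|T|\le3$ and
$$\operatorname{Alt}([n]\setminus T)\le P\le\operatorname{Sym}(T)\times\operatorname{Sym}([n]\setminus T).$$
The alternating group here fixes $\alpha$, being perfect. If $|T|\le1$, then $m\le2n$, contradicting $n!\le2^m$.

**Step 3: $|T|\ne3$.** Suppose $|T|=3$. Then $k\in\{2,3,n-3\}$, and $m$ is a multiple of $\binom n3$. If $k=2$, then $P$ preserves $B\subset T$, so $m\ge3\binom n3$. Consequently $m>\binom n3$ would give
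$$m\,k(n-k)\ge6(n-3)\tbinom n3>3N^2,$$
contrary to (4). So walls correspond to triples, $P$ is the full stabilizer of $T$, and $k(n-k)=3(n-3)$. By (4),
$$\Sigma\ge N\,\frac{(n-2)(n-3)}6.\tag{5}$$

Take a move $s\in S$. The vertices $x$ and $sx$ differ on a single wall $w_s$. If a power of $s$ reverses a wall, then $x$ and $sx$ must differ somewhere on the $\langle s\rangle$-orbit of that wall. So there is at most one such orbit. This implies that $s$ has at most three fixed points, as follows.

- If transpositions outside $T$ reverse $w$, then the odd permutation $s$ reverses every triple of its fixed points. There is at most one such triple.
- Otherwise $P$ acts on $\alpha$ by the sign of its action on $T$. The odd permutation $s$ has a cycle of even length $2j$. Two opposite points of this cycle and any fixed point form a triple reversed by $s^j$. Different fixed points give different orbits.

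If $\tau$ is disjoint from the triple $w_s$, it does not move that wall, so $\delta(\tau)=\delta(\tau,sx)=\delta(s^{-1}\tau s)$. There are $3n-6$ transpositions meeting the triple, and at most $3+n/2$ commuting with $s$. Thus all but at most $4n$ transpositions share their value of $\delta$ with another one.

Since the values form an interval starting at zero, the $i$-th smallest of the $N$ numbers $\delta(\tau)$ is at most $(i-1+4n)/2$. Therefore
$$\Sigma<N\left(\frac{n(n-1)}8+2n\right).$$
This contradicts (5) for $n\ge65$.

**Step 4: tournaments.** We are left with $T=\{a,b\}$. Some double transposition reverses $w$. It is not in $\operatorname{Alt}([n]\setminus T)$, so it is the product of $(a\,b)$ and a transposition outside $T$. Since $P$ also contains a transposition, $P$ is the full stabilizer of $T$. Exactly one of the two factors reverses $w$.

Walls thus correspond to pairs, and vertices to tournaments. Even permutations act by relabelling. Odd permutations act either by relabelling (the *plain* action) or by relabelling and reversing every arc (the *twisted* action).

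We show that, even for the twisted action, $X$ is the set of all relabellings of one tournament. Apply Lemma 2 to $(a\,b)(a'\,b')$. It gives a vertex in which no item outside these four distinguishes $a$ from $b$. Choose two outside items $c,c'$ that both beat $a$ or both lose to $a$. The four arcs between $\{a,b\}$ and $\{c,c'\}$ then point the same way.

Descent for $\tau=(a\,b)(c\,c')$ preserves these four arcs. It therefore ends at a vertex $z$ in which $\{a,b\}$ and $\{c,c'\}$ are both twin pairs. A vertex halfway between $z$ and $\tau z$ is the plain relabelling of $z$ by a transposition. The two colour classes of $X$ are the orbits of these adjacent vertices under even relabellings, which proves the assertion.

By Lemma 3, $X$ is the set of transitive tournaments. After conjugating $S$, we may take $x$ to be the natural order. The plain action gives $\ell=\operatorname{inv}$. The twisted action gives $\ell(g)=\operatorname{inv}(g)$ for even $g$ and $\ell(g)=N-\operatorname{inv}(g)$ for odd $g$. Then $\ell(w_0)\ne0$ forces $w_0$ to be even, that is, $n\equiv0$ or $1\pmod4$. □

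Bożejko and Speicher [2] and Zagier [19] showed that $q^{n_d}$ is positive definite for all $-1<q<1$. Over this range of $q$, the converse needs no assumption on the moves.

**Corollary 3.** *Let $n\ge65$ and let $S$ be any move set. Then $q^{d_S}$ is positive definite for all $-1<q<1$ if and only if $S$ is one of the sets in Theorem 2. In particular, for $n\ge65$ the graph of adjacent swaps is, up to isomorphism, the only Cayley graph of $\mathbb S_n$ that embeds isometrically in a hypercube.*

*Proof.* Letting $q\to-1$ shows that $(-1)^{d_S}$ is the Gram matrix of unit vectors that are pairwise equal or opposite. So $(-1)^\ell$ is a nontrivial character, all moves are odd, and Theorem 2 applies. Conversely, for odd moves,
$$(-q)^{d_S(\sigma,\sigma')}=\operatorname{sgn}\sigma\,\operatorname{sgn}\sigma'\,q^{d_S(\sigma,\sigma')}.$$
Finally, a Cayley graph that embeds isometrically in a hypercube is bipartite, and its move set is admissible. □

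## Edit Kernels vs. Diffusion Kernels over $\mathbb S_n$

The diffusion kernel [9] is positive definite on every Cayley graph. For adjacent swaps, [8] offers the edit kernel as a cheap alternative to it. Theorem 1 shows how rarely that alternative survives when further moves are allowed.

**Corollary 4.** *Let $n\ge10$. Suppose that $S$ contains the adjacent swaps and a move with at least three inversions, and omits at least two non-identity permutations. Then $K_S^\lambda$ is indefinite whenever $0<\lambda\le10^{-5}/\operatorname{diam}(S)$.*

This covers the Cayley, Ulam, reversal and block-transposition distances, as well as cyclic adjacent swaps. Individual failures of definiteness were already known; see [11, 18] for permutation distances and [4] for strings. Feragen, Lauze and Hauberg [7] study the analogous question on manifolds.

Earlier classifications impose stronger regularity or small degree. Koolen and Shpectorov [10] treat distance-regular graphs. Marc treats the isometric subgraphs of hypercubes that are cubic and vertex-transitive [12], and mirror graphs [13], in which every wall is assumed to come from a symmetry. Cubic vertex-transitive $\ell_1$-graphs are classified in [20]. Theorems 1 and 2 allow any degree and assume no symmetry beyond relabelling the items.

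## Conclusion

- For $n\ge10$ and move sets containing the adjacent swaps, only two edit distances of diameter greater than two give positive definite kernels at every bandwidth. The kernels are $e^{-\lambda n_d}$ and $e^{-\lambda\lceil n_d/2\rceil}$, and both are computable in $O(n\log n)$ time.
- For $n\ge65$ and odd moves, every such edit kernel is the Mallows kernel, up to renumbering the ranks and, when $n\equiv0$ or $1\pmod4$, reversing the odd rankings.
- We have not classified the remaining move sets, and they include further examples. For $n\equiv2$ or $3\pmod4$, take $w_0$ together with the permutations having exactly two inversions. The graph is the Cartesian product of an edge with the graph of $n_d/2$ on even rankings, so this set is admissible.

## References

[1] M. Bożejko, T. Januszkiewicz, and R. J. Spatzier. Infinite Coxeter groups do not have Kazhdan's property. *J. Operator Theory*, 19:63–67, 1988.

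[2] M. Bożejko and R. Speicher. An example of a generalized Brownian motion. *Comm. Math. Phys.*, 137:519–531, 1991.

[3] J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*. Springer, third edition, 1999.

[4] C. Cortes, P. Haffner, and M. Mohri. Rational kernels: theory and algorithms. *J. Mach. Learn. Res.*, 5:1035–1062, 2004.

[5] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[6] J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

[7] A. Feragen, F. Lauze, and S. Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. In *Proceedings of CVPR*, 2015.

[8] Y. Jiao and J.-P. Vert. The Kendall and Mallows kernels for permutations. In *Proceedings of ICML*, 2015.

[9] R. I. Kondor and J. Lafferty. Diffusion kernels on graphs and other discrete input spaces. In *Proceedings of ICML*, 2002.

[10] J. H. Koolen and S. V. Shpectorov. Distance-regular graphs the distance matrix of which has only one positive eigenvalue. *European J. Combin.*, 15:269–275, 1994.

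[11] M. Lomeli, M. Rowland, A. Gretton, and Z. Ghahramani. Antithetic and Monte Carlo kernel estimators for partial rankings. arXiv:1807.00400, 2018.

[12] T. Marc. Classification of vertex-transitive cubic partial cubes. arXiv:1509.04565, 2015.

[13] T. Marc. Mirror graphs: graph theoretical characterization of reflection arrangements and finite Coxeter groups. *European J. Combin.*, 63, 2017.

[14] R. L. Roth and P. M. Winkler. Collapse of the metric hierarchy for bipartite graphs. *European J. Combin.*, 7:371–375, 1986.

[15] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44:522–536, 1938.

[16] P. Terwilliger and M. Deza. The classification of finite connected hypermetric spaces. *Graphs Combin.*, 3:293–298, 1987.

[17] G. R. Vijayakumar. Signed graphs represented by $D_\infty$. *European J. Combin.*, 8:103–112, 1987.

[18] M. Zaefferer, T. Bartz-Beielstein, and G. Rudolph. An empirical approach for probing the definiteness of kernels. *Soft Computing*, 23, 2019.

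[19] D. Zagier. Realizability of a model in infinite statistics. *Comm. Math. Phys.*, 147:199–210, 1992.

[20] *Classification of cubic vertex-transitive $\ell_1$-graphs*. Preprint, arXiv:2612.46679.
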